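\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\newcommand{\A}[1]{\textbf{A}\ref{#1}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On a Random-Time Proof of the Convergence of\\
Stochastic Gradient Descent under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can find nearly stationary points even when
its gradient noise has infinite variance. \citet{simsekli2019} proved the rate
$K^{-\gamma/(1+\gamma)}$ after $K$ steps, for objectives with a
$\gamma$-H\"older gradient and stochastic gradients with a bounded
$(1+\gamma)$-th moment. The usual argument establishes a descent lemma, turns
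it into a recursion for the expected loss, and sums the recursion. We instead
join the iterates by line segments and observe the resulting path at a
\emph{uniformly random time}. The bound then follows from one identity and one
chain of inequalities, with no auxiliary lemma. We recover the whole theorem,
and for the tuned step-size we obtain a constant that is smaller than the
original one whenever $\gamma<1$.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Training a neural network amounts to minimizing a non-convex loss
$f:\rset^d\to\rset$ from noisy evaluations of its gradient. Starting at a fixed
point $\wb^0$, stochastic gradient descent (SGD) with step-size $\eta>0$
computes
\begin{equation}\label{eq:sgd}
\wb^{k+1}=\wb^k-\eta g_k ,
\end{equation}
where $g_k$ is an unbiased estimate of $\nabla f(\wb^k)$. If $\nabla f$ is
Lipschitz and the noise has bounded variance, then a suitable step-size gives
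$\min_{k<K}\E\|\nabla f(\wb^k)\|^2=\mathcal O(K^{-1/2})$
\citep{ghadimi2013,reddi2016}.

\citet{simsekli2019} reported experiments in which the gradient noise is
heavy-tailed, and they extended this guarantee to such noise. Their Theorem~5,
the one theorem of that paper that is not recalled from earlier work, gives the
rate $\mathcal O(K^{-\gamma/(1+\gamma)})$ when $\nabla f$ is $\gamma$-H\"older
with constant $M$ and $g_k$ has a bounded $(1+\gamma)$-th moment. Later,
\citet{fatkhullin2025} obtained the same rate together with a matching lower
bound for SGD. \citet{yamada2026} placed the moment condition on the noise
alone and allowed momentum, and \citet{liu2026} treated smooth objectives under
a weaker convergence criterion.

The shortest earlier proof of the theorem that we know is the original one,
which adapts that of \citet{reddi2016}. It has three stages. The first is the
H\"older \emph{descent lemma}
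\begin{equation}\label{eq:descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{M}{1+\gamma}\|y-x\|^{1+\gamma},
\end{equation}
which is imported from the literature \citep[Lemma~1]{lei2019} and needs a
proof of its own. In the second stage, one inserts \eqref{eq:sgd} into
\eqref{eq:descent} and takes conditional and then full expectations, to get a
recursion for $\E f(\wb^k)$. In the third, one rearranges and sums this
recursion. The analysis of \citet{yamada2026} also starts from
\eqref{eq:descent}.

\subsection{Proposed framework}

We work with the whole trajectory at once. Let a particle travel from each
iterate to the next in time $\eta$, so that its position is
\begin{equation}\label{eq:path}
\wb_{k\eta+s}\triangleq\wb^k-s\,g_k,\qquad 0\le s\le\eta .
\end{equation}
Over the time $K\eta$, its loss falls by at most $f(\wb^0)-\inf f$. At a
uniformly random time, the mean rate of descent is therefore at most
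$(f(\wb^0)-\inf f)/(K\eta)$. This rate is the inner product of $g_k$ with the
gradient at the particle. If we evaluate the gradient at the last iterate
instead, the mean of the inner product becomes the mean squared gradient norm,
and H\"older continuity bounds the cost of the exchange. These two quantities
are the two terms of the theorem.

Each ingredient has a history. Interpolating the iterates is classical in
stochastic approximation \citep{kushner2003}, and \citet{ghadimi2013} measure
stationarity at a random index. The closest work is that of \citet{zhang2020}
and \citet{cutkosky2023} on non-smooth optimization. They express a change of
loss exactly through the gradient at a uniform point of a segment, and they
design algorithms that query the gradient there. We borrow this identity, but
we use the random point only in the analysis and leave SGD unchanged.

\subsection{Contributions}

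This note makes two contributions.
\begin{itemize}
\item We prove Theorem~5 of \citet{simsekli2019} in full, from the fundamental
theorem of calculus and the Cauchy--Schwarz inequality. The main bound takes
two displayed lines, \eqref{eq:rate} and \eqref{eq:chain}, which replace all
three stages above, including the proof of \eqref{eq:descent}.
\item We show that the tuned step-size of that theorem gives a better constant
than the one stated there. The ratio of the two is unbounded as the tails
become heavier.
\end{itemize}
The earlier proof is already short, and our simplification is correspondingly
modest. It removes intermediate statements and steps, but it rests on the same
facts of calculus: cutting our time average at the multiples of $\eta$ gives
back the usual one-step estimates.

Section~\ref{sec:setting} fixes the assumptions, Section~\ref{sec:conv} states
and discusses the theorem, and Section~\ref{sec:conc} lists two questions. The
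complete proof is in Appendix~\ref{sec:proof}.

\section{Heavy-Tailed Noise and H\"older Objectives}
\label{sec:setting}

An $\alpha$-stable random variable with tail-index $\alpha\in(1,2)$ has a
finite moment of order $1+\gamma$ exactly when $\gamma<\alpha-1$. The
tail-index enters the analysis only through this restriction, so we allow any
$\gamma\in[0,1]$, with the convention $0^0=1$. Throughout, $f$ is
differentiable and bounded below, and we write
\[
f_*\triangleq\inf f,\qquad \Delta\triangleq f(\wb^0)-f_* .
\]
Let $(\mathcal F_k)_{k\ge0}$ be a filtration such that $\wb^k$ is
$\mathcal F_k$-measurable. We need one condition on the objective and one on
the stochastic gradients.

\begin{assumption}\label{as:holder}
For some $M>0$ and all $x,y\in\rset^d$, we have
$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\gamma$.
\end{assumption}

\begin{assumption}\label{as:moment}
For some $\sigma_\gamma>0$ and all $k$, we have
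$\E(g_k\mid\mathcal F_k)=\nabla f(\wb^k)$ and
$\E\|g_k\|^{1+\gamma}\le\sigma_\gamma^{1+\gamma}$.
\end{assumption}

Both conditions follow from the hypotheses of
\citet[Theorem~5]{simsekli2019}. Our \A{as:holder} is their third assumption.
Their seventh is \A{as:moment} with the moment bounded conditionally on
$\mathcal F_k$, which is stronger. Their statement also lists a bound on
$\nabla f(0)$, dissipativity, a restriction on $\eta$, and attainment of
$f_*$. Neither their proof nor ours uses these.

\section{Convergence Analysis}
\label{sec:conv}

We bound the average
\[
\mathcal G_K\triangleq\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\wb^k)\|^2
\;\ge\;\min_{0\le k\le K-1}\E\|\nabla f(\wb^k)\|^2 ,
\]
so every estimate below also holds for the minimum, which is the quantity in
the original statement.

\begin{theorem}[after \citealp{simsekli2019}]\label{thm:main}
Under \A{as:holder} and \A{as:moment}, the iterates \eqref{eq:sgd} satisfy, for
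every $\eta>0$ and $K\ge1$,
\begin{equation}\label{eq:main}
\mathcal G_K\le\frac{\Delta}{K\eta}
+\frac{M}{1+\gamma}\,\eta^\gamma\sigma_\gamma^{1+\gamma}.
\end{equation}
For any fixed $c_\gamma>0$, the step-size $\eta=c_\gamma K^{-1/(1+\gamma)}$
gives $\mathcal G_K=\mathcal O(K^{-\gamma/(1+\gamma)})$. If $\gamma>0$,
$\Delta>0$ and
$c_\gamma=\sigma_\gamma^{-1}
\bigl(\frac{(1+\gamma)\Delta}{\gamma M}\bigr)^{1/(1+\gamma)}$, then
\begin{equation}\label{eq:tuned}
\mathcal G_K\le\frac{\tilde a_\gamma}{K^{\gamma/(1+\gamma)}},
\qquad\text{where}\quad
\tilde a_\gamma\triangleq\sigma_\gamma M^{\frac1{1+\gamma}}
\Bigl(\frac{1+\gamma}{\gamma}\,\Delta\Bigr)^{\frac{\gamma}{1+\gamma}} .
\end{equation}
\end{theorem}

The conditions $\gamma>0$ and $\Delta>0$ in the last part say only that the
prescribed $c_\gamma$ is a positive real number, as the original statement also
requires.

\medskip
\noindent\textbf{The constant versus the tail-index.}
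For the same step-size, \citet{simsekli2019} state the last bound with the
constant
\[
a_\gamma=\sigma_\gamma\Bigl(\frac{1+\gamma}{\gamma}\,M\Bigr)^{\frac1{1+\gamma}}
\Delta^{\frac{\gamma}{1+\gamma}}
=\Bigl(\frac{1+\gamma}{\gamma}\Bigr)^{\frac{1-\gamma}{1+\gamma}}\,
\tilde a_\gamma\;\ge\;\tilde a_\gamma .
\]
Hence \eqref{eq:tuned} implies their bound. The two constants agree at
$\gamma=1$. Their ratio is about $7$ at $\gamma=0.1$ and tends to infinity as
$\gamma\to0$, which is the regime forced by a tail-index close to $1$. This
improvement comes from substituting $c_\gamma$ exactly into \eqref{eq:main},
and does not depend on how \eqref{eq:main} is proved.

\section{Conclusion and Open Problems}
\label{sec:conc}

Observed at a uniformly random time, a run of SGD reduces to three random
vectors: the last iterate, its stochastic gradient, and the current position.
The heavy-tailed convergence bound is a direct comparison of the gradients at
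the two points. We leave two questions unanswered.
\begin{itemize}
\item The identity \eqref{eq:rate} does not use unbiasedness, so it also holds
for other update directions. Can it shorten the analysis of momentum in
\citet{yamada2026}?
\item The exponent in \eqref{eq:tuned} is matched by the lower bound of
\citet{fatkhullin2025}. For $0<\gamma<1$, is $\tilde a_\gamma$ also the best
possible constant as $K\to\infty$?
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
Draw $\kappa$ uniformly from $\{0,\dots,K-1\}$ and $S$ uniformly from
$[0,\eta)$, independently of each other and of the run. Put $X=\wb^\kappa$,
$G=g_\kappa$ and $Y=X-SG$. Then $Y$ is the position of the path \eqref{eq:path}
at the time $\kappa\eta+S$, which is uniform on $[0,K\eta)$, and
$\langle\nabla f(Y),G\rangle$ is the value of
$-\frac{\mathrm d}{\mathrm dt}f(\wb_t)$ at that time. By the fundamental
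theorem of calculus,
\begin{equation}\label{eq:rate}
\E\langle\nabla f(Y),G\rangle
=\frac{\E[f(\wb^0)-f(\wb^K)]}{K\eta}\le\frac{\Delta}{K\eta}.
\end{equation}
By \A{as:holder}, $\|\nabla f(X)-\nabla f(Y)\|\le MS^\gamma\|G\|^\gamma$.
Unbiasedness for each value of $\kappa$, the Cauchy--Schwarz inequality, and
the independence of $S$ and $G$ now give
\begin{equation}\label{eq:chain}
\mathcal G_K=\E\langle\nabla f(X),G\rangle
\le\E\langle\nabla f(Y),G\rangle+M\,\E[S^\gamma]\,\E\|G\|^{1+\gamma}
\le\frac{\Delta}{K\eta}+M\,\frac{\eta^\gamma}{1+\gamma}\,\sigma_\gamma^{1+\gamma},
\end{equation}
which is \eqref{eq:main}.

Both lines are legitimate. The path has length $R=\eta\sum_{k<K}\|g_k\|$, and
$\|\nabla f\|\le\|\nabla f(\wb^0)\|+MR^\gamma$ along it. So $t\mapsto f(\wb_t)$
is Lipschitz on every run, and $\|\nabla f(X)\|\|G\|$ and
$\|\nabla f(Y)\|\|G\|$ are integrable because $\E R^{1+\gamma}<\infty$.

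Finally, for $\eta=c_\gamma K^{-1/(1+\gamma)}$ the right-hand side of
\eqref{eq:main} equals
\[
K^{-\frac{\gamma}{1+\gamma}}\Bigl(\frac{\Delta}{c_\gamma}
+\frac{M}{1+\gamma}\,c_\gamma^{\gamma}\sigma_\gamma^{1+\gamma}\Bigr),
\]
which gives the rate. For the tuned $c_\gamma$, the second summand is
$\Delta/(\gamma c_\gamma)$, so the bracket equals
$(1+\gamma)\Delta/(\gamma c_\gamma)=\tilde a_\gamma$.
\end{proof}

\end{document}
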